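\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{n-1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\kb}{\bar{\kappa}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Optimal Rates for Learning from Stochastically Revealed Preference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the purchase behavior of a population can be learned from $T$ observed bundles, when each customer draws a linear utility over $n$ products from a von Mises--Fisher distribution and maximizes it under a budget. Birge, Li and Sun proved that the posterior concentrates in Wasserstein distance at the rate $\max(1,\kb)\,n\log T/\sqrt{T}$, where $\kb$ bounds the concentration parameter. We show that the correct power of the dimension is $3/4$. Wherever their bound is nontrivial, the same posterior attains $n^{3/4}\sqrt{\log T/T}$ with an absolute constant, for every distribution of prices and budgets. No estimator improves on $n^{3/4}/\sqrt{T}$ for large $T$. For bounded $\kb$ and failure probability at most $1/T$, we determine the minimax error up to a constant factor, for all $n$, all $T$ and all Wasserstein orders between one and two. It is attained by the posterior mode and by a tempered posterior.
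\end{abstract}

\section{Introduction}

In learning from revealed preference, a learner sees the prices, budgets and purchases of utility-maximizing customers and wants to predict later purchases. \citet{BLS} introduced a stochastic version in which every customer has a private utility vector, drawn from an unknown distribution on the unit sphere. Their main result (Theorem 1 there) concerns the von Mises--Fisher family, which they call the Gaussian setting. It states that, for $\alpha\in[0,1/2]$, a posterior sample reproduces the law of the observations up to a Wasserstein error of
\begin{equation}\label{eq:old}
\max(8,8\kb)\,\frac{n\log T}{T^{1/2-\alpha}},
\end{equation}
except with probability $2/T+1/(4T^{2\alpha}\log^2T)$. A remark in their proof indicates that $\alpha=0$ is possible with failure probability $3/T$. No lower bound is given.

In this paper, we identify the optimal rate. First, we lower the radius for the same posterior to $O(n^{3/4}\sqrt{\log T/T})$ throughout the range where \eqref{eq:old} is nontrivial. Second, we prove a lower bound which shows that the exponent $3/4$ cannot be reduced. Third, for bounded $\kb$ we close the remaining logarithmic gap: at failure probability $\epsilon\le\min(1/8,1/T)$, the minimax error has the exact order
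\[
n^{1/4}\min\left\{\sqrt{\frac{n+\log(1/\epsilon)}{T}},\ \frac{\kb}{\sqrt n},\ 1\right\}.
\]
This order is attained by maximum likelihood, and by posterior sampling with the likelihood raised to a logarithmic power. The results need neither identifiability of the parameter nor bounds on the prices.

\textbf{Related Literature:} Three lines of work are close to ours.

Common utility: When all customers share one utility function, sample complexity bounds are given by \citet{BV}, \citet{ZR} and \citet{Balcan}. \citet{Fatemi} obtain tight generalization bounds for noiseless inverse optimization. In these models a single utility explains all the data, which is not the case here.

Bayesian and distributional inverse optimization: \citet{Chan} prove posterior consistency for inverse optimization under identifiability conditions. \citet{Hudson} fit context-dependent preference distributions with a stochastic gradient method. We know of no work that improves \eqref{eq:old} or gives a lower bound for this model.

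Coarse data: \citet{Fotakis} and \citet{Kalavasis} estimate the mean of a Gaussian with identity covariance when each sample is revealed only through a convex set containing it. Under a quantitative identifiability condition, they need $\tilde O(n/\delta^2)$ samples for accuracy $\delta$. Our observations are also convex sets, and convexity is important for us too. However, their log-likelihood is concave and ours need not be, and our loss is a transport distance between bundles.

We describe the model in Section \ref{sec:model}, give the upper bound in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}, and end with a discussion. The techniques that we borrow are credited next to the statements that use them, and all proofs are in the appendix.

\section{Model Setup}\label{sec:model}

Let $n\ge2$. A customer with utility vector $u\in\R^n$, facing prices $a$ and budget $b$, buys an optimal solution $x^*$ of
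\[
\mathrm{LP}(u,a,b):\qquad \max_x\ u^\top x\quad\text{s.t.}\quad a^\top x\le b,\quad x\in[0,1]^n .
\]
We write $\|\cdot\|$ for the Euclidean norm and $\sigma$ for the uniform probability measure on the unit sphere $\Sph$. For $\eta\in\R^n$, the von Mises--Fisher density with respect to $\sigma$ is
\[
f_\eta(u)\coloneqq\frac{e^{\eta^\top u}}{Z(\|\eta\|)},\qquad Z(\kappa)\coloneqq\int e^{\kappa u_1}\,d\sigma(u).
\]
Fix $0<\underline\kappa<\kb$ and let $\Theta\coloneqq\Sph\times[\underline\kappa,\kb]$. We identify $\theta=(\mu,\kappa)\in\Theta$ with the point $\eta=\kappa\mu$ of the ball $\cB\coloneqq\{\eta:\|\eta\|\le\kb\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{assumption}\label{as:data}
The triples $(u_t,a_t,b_t)$, $t=1,\dots,T$, are i.i.d., and:
\begin{itemize}
\item $u_t$ has density $f_{\theta^*}$ for an unknown $\theta^*\in\Theta$;
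\item $(a_t,b_t)$ is independent of $u_t$ and has an arbitrary unknown law $\mathcal P_{a,b}$ on $(0,\infty)^n\times[0,\infty)$.
\end{itemize}
\end{assumption}

The learner sees only $\mathcal D_T=\{(x_t^*,a_t,b_t)\}_{t=1}^T$. For fixed $(a,b)$ and almost every $u$, the LP has a unique solution, which is a vertex. The utilities that make a given vertex $x$ optimal form a convex cone $\mathcal U(x,a,b)$. Let $P_\eta$ be the law of one observation when $u\sim f_\eta$. Its density with respect to $P_0$ is
\[
q_\eta(x,a,b)=\frac{\int_{\mathcal U(x,a,b)}f_\eta\,d\sigma}{\sigma(\mathcal U(x,a,b))}.
\]
We use the Hellinger distance and the Wasserstein distance of order $p\in[1,2]$,
\[
H(\eta,\eta')^2\coloneqq\int(\sqrt{q_\eta}-\sqrt{q_{\eta'}})^2dP_0,\qquad
\W_p(P,P')^p\coloneqq\inf\E\|(x,a,b)-(x',a',b')\|^p,
\]
where the infimum is over couplings of $P$ and $P'$. The bound \eqref{eq:old} is derived from the inequality $\W\le\sqrt n\,D_{TV}$, which is valid for $p=1$, so we compare at that order.

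\paragraph{The challenge of the problem.}
There are two difficulties. The first is that bundles can be $\sqrt n$ apart. To lose less than this factor, we must show that the random bundle is concentrated, although its coordinates are coupled by the budget and by the sphere. The second is that the data may carry exponentially little information about some directions of $\eta$ (see Section \ref{sec:disc}). Hence $H$ is not uniformly comparable to the Euclidean distance, and the usual parametric argument for removing logarithms is not available.

\section{Upper Bound for the Gaussian Setting}\label{sec:upper}

We keep the prior of \citet{BLS}.

\begin{assumption}\label{as:prior}
The prior $\Pi$ is the uniform distribution on $\Theta$.
\end{assumption}

For $\beta\in[1,\infty)$, define
\[
\Pi_{T,\beta}(d\theta)\propto\prod_{t=1}^Tq_\theta(x_t^*,a_t,b_t)^\beta\ \Pi(d\theta).
\]
The choice $\beta=1$ gives the ordinary posterior. We let $\Pi_{T,\infty}$ be the point mass at a measurable maximizer of the likelihood over $\Theta$, that is, at a posterior mode. None of these distributions requires knowledge of $\mathcal P_{a,b}$.

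\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For $T\ge1$, $\beta\in[1,\infty]$ and $\epsilon\in(0,1)$, let
\[
r\coloneqq\min\left\{\sqrt{\frac{n\log(2+\kb)+\log(T/\epsilon)+\beta^{-1}n\log(1+T/n^2)}{T}},\ \frac{\kb}{\sqrt n},\ 1\right\}.
\]
Let $\Theta_T$ be the set of $\theta\in\Theta$ such that $H(\theta,\theta^*)\le Cr$ and
\begin{equation}\label{eq:main}
\W_p(P_\theta,P_{\theta^*})^p\le C\left(n^{p/4}\,r+\min(\kb,n)^{p/2}\,r^2\right)\quad\text{for all }p\in[1,2].
\end{equation}
Then, under Assumptions \ref{as:data}--\ref{as:prior},
\[
\E\left[\Pi_{T,\beta}(\Theta_T)\right]\ge1-\epsilon .
\]
\end{theorem}

To compare Theorem \ref{thm:upper} with \eqref{eq:old}, take $\beta=p=1$, $T\ge2$ and $\epsilon=1/T$. Since $\W_1(P_\theta,P_{\theta^*})\le\sqrt n$ always holds, \eqref{eq:old} is informative only if $T\ge64\max(1,\kb)^2n\log^2T$. In that range $r^2\le Cn\log T/T$ and $\kb r^2\le C$. The second term of \eqref{eq:main} is then absorbed by the first, and
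\[
\W_1(P_\theta,P_{\theta^*})\le C\,n^{3/4}\sqrt{\frac{\log T}{T}}\qquad\text{for all }\theta\in\Theta_T.
\]
The gain is a factor of order $\max(1,\kb)\,n^{1/4}\sqrt{\log T}$. If $\beta\ge\log(2+T)$, the last term in the numerator of $r$ is at most $n$, so $\log T$ no longer multiplies the dimension.

The theorem follows from two propositions, one for each of the difficulties above.

\begin{proposition}\label{prop:transport}
For all $\eta,\eta'\in\cB$ and $p\in[1,2]$, there is a coupling of $P_\eta$ and $P_{\eta'}$ in which both observations have the same $(a,b)$ and the bundles $x,x'$ satisfy
\[
\W_p(P_\eta,P_{\eta'})^p\le\E\|x-x'\|_1^{p/2}\le C\left(n^{p/4}H(\eta,\eta')+\min(\kb,n)^{p/2}H(\eta,\eta')^2\right).
\]
\end{proposition}

Proposition \ref{prop:transport} replaces the diameter $\sqrt n$ by $n^{1/4}$. This is the familiar scale at which nonconvex Lipschitz functions can fluctuate on the discrete cube \citep[Section 1.3]{LT}. We show that knapsack demand has no larger fluctuations, whatever the prices, the budget and $\eta$ are. To do so, we dominate $f_\eta$ by the law of the direction of a Gaussian vector. We then show that freezing the shadow price of the budget at its median changes only $O(\sqrt n)$ purchase decisions. After freezing, the decisions are independent.

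\begin{proposition}\label{prop:lr}
Let $L(\eta)\coloneqq\prod_{t=1}^T(q_\eta/q_{\theta^*})(x_t^*,a_t,b_t)$. Under Assumption \ref{as:data}, with probability at least $1-\epsilon$,
\[
\log L(\eta)\le-\frac{T}{16}H(\eta,\theta^*)^2+C\left(n\log(2+\kb)+\log\frac T\epsilon\right)\quad\text{for all }\eta\in\cB.
\]
\end{proposition}

The passage from local entropy to a likelihood bound, and then to the posterior, is standard \citep{vdG,GGV}. The new part is the entropy bound. For $\kb\le(n-1)/2$, we prove that on each sphere $\|\eta\|=\kappa$ the Hellinger distance is locally equivalent to a seminorm, with absolute constants, however degenerate that seminorm is. We use the infinitesimal Brunn--Minkowski inequality of \citet{Colesanti} and \citet{KM}, together with the idea of \citet{CF} that near-equality in a Poincar\'e inequality gives an approximate integration by parts formula. For larger $\kb$, we count sign patterns of a polynomial approximation. \citet{ZK} give related covering bounds for polynomial images; these involve the ambient dimension, which we need to avoid.

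\begin{corollary}\label{cor:demand}
Let $\bar x_\theta(a,b)$ be the expected bundle under $\theta$ at $(a,b)$, and let $\theta_T$ be drawn from $\Pi_{T,\beta}$. In the setting of Theorem \ref{thm:upper}, with probability at least $1-\epsilon$,
\[
\int\|\bar x_{\theta_T}(a,b)-\bar x_{\theta^*}(a,b)\|_1\,d\mathcal P_{a,b}\le C\left(\sqrt n\,r+\min(\kb,n)\,r^2\right).
\]
\end{corollary}

Corollary \ref{cor:demand} concerns prediction at new prices and budgets. For bounded $\kb$, the error in expected demand, averaged over the $n$ products, is $O(\sqrt{\log(T/\epsilon)/T})$ for $T\ge2$, in every dimension.

\section{Lower Bound}\label{sec:lower}

We now allow any estimator $\hat P$ of the law of the observations. It may be randomized, may lie outside the model, and may use the true $\kappa$ and $\mathcal P_{a,b}$.

\begin{theorem}\label{thm:lower}
Let $a=(1,\dots,1)$ and $b=n$ almost surely. For $T\ge1$, $\kappa>0$ and $\epsilon\in(0,1/8]$, let
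\[
r_*(\kappa)\coloneqq\min\left\{\sqrt{\frac{n+\log(1/\epsilon)}{T}},\ \frac{\kappa}{\sqrt n},\ 1\right\}.
\]
For every $p\in[1,2]$ and every estimator $\hat P$, there is $\mu\in\Sph$ such that, when the data are drawn from $P_{\kappa\mu}$,
\[
\prob\left(\W_p(\hat P,P_{\kappa\mu})^p\ge c\,n^{p/4}\,r_*(\kappa)\right)\ge\epsilon .
\]
\end{theorem}

The design in Theorem \ref{thm:lower} reveals the signs of the utilities; \citet{BLS} use it in their appendix for moment matching. For $p=1$ and $T\ge\max(n,n^2/\kappa^2)$, the theorem gives an error of at least $cn^{3/4}/\sqrt T$. For $p=2$ it gives $c\sqrt n/T^{1/4}$, so \eqref{eq:old} cannot hold for the distance of order two.

To combine the two theorems, define the minimax error $\mathfrak R_p$ as the infimum of all $s$ for which some estimator satisfies $\prob(\W_p(\hat P,P_{\theta^*})>s)<\epsilon$ for every $\theta^*\in\Theta$ and every $\mathcal P_{a,b}$.

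\begin{corollary}\label{cor:minimax}
Suppose $\kb\le K$ and $\epsilon\le\min(1/8,1/T)$. For all $n\ge2$, $T\ge1$ and $p\in[1,2]$,
\[
c\,n^{1/4}r_*(\kb)^{1/p}\le\mathfrak R_p\le C_K\,n^{1/4}r_*(\kb)^{1/p},
\]
where $C_K$ depends only on $K$. A sample from $\Pi_{T,\beta}$ attains the upper bound for every $\beta\in[\log(2+T),\infty]$.
\end{corollary}

\section{Computational Aspects and Discussions}\label{sec:disc}

The Metropolis--Hastings scheme of \citet{BLS} adapts to $\Pi_{T,\beta}$ by raising the likelihood ratio in the acceptance step to the power $\beta$. Our results are statistical, and we make no claim about mixing time or about the cost of finding the mode. We end with three remarks.

Parameter recovery: If $\W_1(P_\theta,P_{\theta^*})\ge L_0\|\theta-\theta^*\|$ for all $\theta$, as Corollary 1 of \citet{BLS} assumes, then dividing \eqref{eq:main} for $p=1$ by $L_0$ bounds the parameter error. The constant $L_0$ can be exponentially small. Take $a=(1,\dots,1)$, $b=1$ and $\mu=a/\sqrt n$. All products are equally likely to be bought, so $\kappa$ affects only the probability of buying nothing. That probability is at most $2^{-n}$, because $f_{\kappa\mu}\le1$ on the negative orthant. Distinguishing any two values of $\kappa$ therefore takes $\Omega(2^n)$ observations, while Theorem \ref{thm:upper} still applies.

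Multiple constraints: The proof of Proposition \ref{prop:lr} uses only that each observation reveals a cell of a finite partition into convex cones. The Hellinger part of Theorem \ref{thm:upper} thus holds for inverse linear optimization over arbitrary random polytopes. Proposition \ref{prop:transport} uses the single budget constraint.

Remaining logarithms: For the ordinary posterior, our radius contains the term $n\log(1+T/n^2)$, which tempering removes. We do not know whether this term is necessary when $\beta=1$. We also do not know whether the dependence on $\kb$ is sharp as $\kb\to\infty$.

\appendix

\section{Auxiliary Lemmas}

This section collects known inequalities and elementary facts about the von Mises--Fisher family. We also use the volume bound: for any seminorm on $\R^n$, a $\delta$-separated subset of a ball of radius $R$ has at most $(1+2R/\delta)^n$ points. In particular, any subset of that ball is covered by this many balls of radius $\delta$ centered in the subset.

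\begin{lemma}[Concentration]\label{lem:conc}
\leavevmode
\begin{itemize}
\item[(a)] Let $X\in\{0,1\}^n$ have independent coordinates. For $t>0$ and nonempty $A\subset\{0,1\}^n$,
\[
\prob\Big(\sum_i(X_i-\E X_i)\ge t\Big)\le e^{-2t^2/n},\qquad
\prob(X\in A)\,\prob\Big(\min_{x\in A}\|X-x\|_1\ge t\Big)\le e^{-t^2/n}.
\]
\item[(b)] Let $\xi_1,\dots,\xi_T$ be i.i.d.\ with $\E[e^{\lambda\xi_1}-1-\lambda\xi_1]\le V\lambda^2$ for $0\le\lambda\le1/B$. Then $\sum_t(\xi_t-\E\xi_t)\le2\sqrt{TVy}+By$ with probability at least $1-e^{-y}$. The hypothesis holds if $|\xi_1|\le B$ and $\E\xi_1^2\le V$.
\item[(c)] If $G$ is Gaussian with identity covariance, then $\mathrm{Var}\|G\|\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
See \citet{BLM}. Part (a) follows from the bounded differences estimate $\E e^{\lambda(g-\E g)}\le e^{n\lambda^2/8}$ for $g$ that is $1$-Lipschitz in $\ell_1$; for the second claim, apply it to the distance from $A$ with $\lambda=\pm2t/n$. Part (b) is the Chernoff bound with $\lambda=\min(\sqrt{y/(TV)},1/B)$. Part (c) follows from the Gaussian Poincar\'e inequality.
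\end{proof}

\begin{lemma}[\citealp{Prekopa}]\label{lem:prekopa}
If a measure $\nu$ on $\R^n$ has a log-concave density, then $\nu(\frac12K+\frac12K')^2\ge\nu(K)\nu(K')$ for all compact convex $K,K'$.
\end{lemma}

\begin{lemma}[\citealp{Warren}]\label{lem:warren}
If $J\ge l$, then $J$ real polynomials of degree at most $k$ in $l$ variables, with $k\ge1$, realize at most $(4ekJ/l)^l$ sign vectors in $\{-1,1\}^J$.
\end{lemma}

\begin{lemma}[Testing]\label{lem:test}
The cube $\{-1,1\}^m$ contains at least $e^{m/8}$ points that pairwise differ in at least $m/4$ coordinates. If $M\ge2$ distributions have pairwise KL divergences at most $K$, then every test between them errs, under one of them, with probability at least $1-(K+\log2)/\log M$. For $M=2$, this probability is also at least $e^{-K}/4$.
\end{lemma}
\begin{proof}
See \citet[Lemma 4.7]{Massart} and \citet[Chapter 2]{Tsybakov}.
\end{proof}

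\begin{lemma}[The von Mises--Fisher family]\label{lem:vmf}
Let $\Psi\coloneqq\log Z$ and $v(\kappa)\coloneqq\Psi'(\kappa)/\kappa$, extended continuously to $0$.
\begin{itemize}
\item[(a)] For $s,\kappa\ge0$, $\Psi(s)\le\Psi(\kappa)+\frac12v(\kappa)(s^2-\kappa^2)$.
\item[(b)] $\E_\eta u=v(\|\eta\|)\eta$ and $1/(n+\kappa)\le v(\kappa)\le\min(1/n,1/\kappa)$.
\item[(c)] For all $\eta,\eta'\in\R^n$,
\[
H(\eta,\eta')^2\le\frac{\|\eta-\eta'\|^2}{2n},\qquad
\int\frac{q_\eta^2}{q_{\eta'}}dP_0\le e^{\|\eta-\eta'\|^2/n},\qquad
\Big|\log\frac{q_\eta}{q_{\eta'}}\Big|\le2\|\eta-\eta'\|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
The function $Z$ is a normalized modified Bessel function, and $Z(\kappa)=\prod_k(1+\kappa^2/j_k^2)$, where the $j_k$ are the positive zeros of $J_{n/2-1}$ \citep[\S15.41]{Watson}. Thus $v(\kappa)=\sum_k2/(j_k^2+\kappa^2)$ is decreasing, with $v(0)=\Psi''(0)=1/n$. Hence $t\mapsto\Psi(\sqrt t)$ is concave, which gives (a).

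The mean and covariance of $u$ are the gradient and Hessian of $\eta\mapsto\Psi(\|\eta\|)$. At $\|\eta\|=\kappa$, the gradient is $v\eta$, and the Hessian has eigenvalues $v$ and $v+\kappa v'\le v$. Therefore $\kappa v=\|\E u\|\le1$ and $1=\E\|u\|^2\le nv+\kappa^2v^2\le(n+\kappa)v$. This gives (b).

Since the Hessian is at most $I/n$, we have $D_{KL}(f_\eta,f_{\eta'})\le\|\eta-\eta'\|^2/(2n)$ and
\[
\log\int\frac{f_\eta^2}{f_{\eta'}}d\sigma=\Psi(\|2\eta-\eta'\|)+\Psi(\|\eta'\|)-2\Psi(\|\eta\|)\le\frac{\|\eta-\eta'\|^2}{n}.
\]
Data processing and $H^2\le D_{KL}$ give the first two claims of (c). The third holds because $\|u\|=1$ and $\Psi$ is $1$-Lipschitz.
\end{proof}

\section{Proof of Section \ref{sec:upper}}

We first prove the two propositions, each after its key lemmas, and then deduce the theorem.

\subsection{Key Lemmas for the Proof of Proposition \ref{prop:transport}}

The first lemma lets us replace $u$ by a vector with independent coordinates.

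\begin{lemma}\label{lem:dom}
For every $\eta$ there is $z\in\R^n$ such that, for $G\sim N(z,I)$, the density of $G/\|G\|$ is at least $e^{-1/2}f_\eta$ everywhere.
\end{lemma}
\begin{proof}
If $\eta=0$, take $z=0$. Otherwise write $\eta=\kappa\mu$, $z=t\mu$ and $R=\|G\|$. By continuity, we can choose $t>0$ with $t\,\E R=\kappa$. Since $\E R\ge t$, we have $t^2\le\kappa$. Given $R$, the direction of $G$ has density $f_{tR\mu}$. Its unconditional density therefore satisfies
\begin{align*}
\log\E f_{tR\mu}(u)&\ge\eta^\top u-\E\Psi(tR)\\
&\ge\eta^\top u-\Psi(\kappa)-\tfrac12v(\kappa)t^2\,\mathrm{Var}R\\
&\ge\log f_\eta(u)-\tfrac12,
\end{align*}
where the first line is Jensen's inequality, the second uses Lemma \ref{lem:vmf}(a), and the third uses $v(\kappa)\le1/\kappa$ and Lemma \ref{lem:conc}(c).
\end{proof}

Now fix $(a,b)$ and $G\sim N(z,I)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $\lambda\ge0$, define
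\[
X_i(\lambda)\coloneqq1\{G_i>\lambda a_i\},\qquad S(\lambda)\coloneqq a^\top X(\lambda),\qquad N(\lambda)\coloneqq\sum_i\Phi(z_i-\lambda a_i).
\]
The shadow price is $\Lambda\coloneqq\min\{\lambda\ge0:S(\lambda)\le b\}$, so that $\Lambda\le\lambda$ if and only if $S(\lambda)\le b$. Almost surely, the ratios $G_i/a_i$ are distinct and nonzero. The greedy solution $x^*$ of $\mathrm{LP}(G,a,b)$ then agrees with $X(\Lambda)$ in all but at most one coordinate.

\begin{lemma}\label{lem:shadow}
For $0\le\lambda<\lambda'$,
\[
\prob(\Lambda\le\lambda)\,\prob(\Lambda>\lambda')\le\exp\left(-\frac{(N(\lambda)-N(\lambda'))^2}{4n}\right).
\]
\end{lemma}
\begin{proof}
The even function $\phi-\Phi(1-\Phi)$ vanishes at infinity, and its derivative $\phi(t)(2\Phi(t)-1-t)$ is nonpositive for $t\ge0$. It is therefore nonnegative, which means that $\log(\Phi/(1-\Phi))$ has derivative at least $1$. Put
\[
d_i=(\lambda'-\lambda)a_i,\quad \pi_i=\Phi(z_i-\lambda a_i),\quad \pi_i'=\Phi(z_i-\lambda'a_i),\quad A_i=\pi_i(1-\pi_i'),\quad B_i=(1-\pi_i)\pi_i'.
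\]
Then $B_ie^{d_i}\le A_i$. Moreover, $\Delta_i\coloneqq A_i-B_i=\pi_i-\pi_i'\le\min(1,d_i/2)$. Consequently,
\[
A_i-B_ie^{d_i/2}\ge A_i-\sqrt{A_iB_i}\ge\Delta_i/2,\qquad 1-e^{-d_i/2}\ge1-e^{-\Delta_i}\ge\Delta_i/2 .
\]
Let $S'$ be an independent copy of $S$. The product in the lemma equals $\prob(S(\lambda)\le b<S'(\lambda'))$. By Markov's inequality, it is at most
\[
\E\,e^{(\lambda'-\lambda)(S'(\lambda')-S(\lambda))/2}=\prod_i\left[1-(1-e^{-d_i/2})(A_i-B_ie^{d_i/2})\right]\le\exp\Big(-\frac14\sum_i\Delta_i^2\Big).
\]
Finally, $\sum_i\Delta_i^2\ge(\sum_i\Delta_i)^2/n$ and $\sum_i\Delta_i=N(\lambda)-N(\lambda')$.
\end{proof}

\begin{lemma}\label{lem:bundle}
Fix $\eta$, $(a,b)$ and $\gamma\in[1/2,1]$, and let $x^*$ solve $\mathrm{LP}(u,a,b)$ with $u\sim f_\eta$. Suppose $|g(x)-g(x')|\le\|x-x'\|_1^\gamma$ on $[0,1]^n$. Then there is $M\in\R$ such that
\[
\prob\left(|g(x^*)-M|>(1+4t)^\gamma\right)\le15\,e^{-t^2/(4n)}\quad\text{for all }t>0.
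\]
In particular, $\E(g(x^*)-M)^2\le Cn^\gamma$.
\end{lemma}
\begin{proof}
The solution is unchanged by scaling the utility, and $9\sqrt e<15$. By Lemma \ref{lem:dom}, it suffices to prove the tail bound for a Gaussian utility $G$, with $9$ in place of $15$.

Let $\lambda_0$ be a median of $\Lambda$, and let $M$ be a median of $g(X(\lambda_0))$. Since $N$ is continuous and decreasing, $I\coloneqq\{\lambda\ge0:|N(\lambda)-N(\lambda_0)|\le t\}$ is a closed interval. Denote its endpoints by $\lambda_-\ge0$ and $\lambda_+\le\infty$. If $\lambda_+<\infty$, apply Lemma \ref{lem:shadow} to the pair $(\lambda_0,\lambda_+)$. If $\lambda_->0$, apply it to $(\lambda_-,\lambda')$ and let $\lambda'\uparrow\lambda_0$. Together these give
\[
\prob(\Lambda\notin I)\le4e^{-t^2/(4n)}.
\]
When $\Lambda\in I$, the vectors $X(\Lambda)$ and $X(\lambda_0)$ differ only at indices with $G_i/a_i\in I$. The number of these indices is a sum of independent indicators with mean at most $2t$. By Lemma \ref{lem:conc}(a),
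\[
\prob\left(\|x^*-X(\lambda_0)\|_1>1+3t\right)\le5e^{-t^2/(4n)}.
\]
The vector $X(\lambda_0)$ has independent coordinates. By Lemma \ref{lem:conc}(a) again, it lies within $\ell_1$-distance $t$ of both $\{g\le M\}$ and $\{g\ge M\}$, except with probability $4e^{-t^2/n}$. Outside all the exceptional events, $x^*$ is within $1+4t$ of both sets, and so $|g(x^*)-M|\le(1+4t)^\gamma$. Integrating the tail gives the moment bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:transport}}

\begin{proof}
Put $\gamma=p/2$ and fix $(a,b)$. Let $P,P'$ be the laws of the bundle under $\eta,\eta'$, and let $h$ be their Hellinger distance. Take $g$ as in Lemma \ref{lem:bundle}, with centers $M,M'$ under the two laws, and let $\Delta\coloneqq|\E_Pg-\E_{P'}g|$. For every function $\psi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\E_P\psi-\E_{P'}\psi|\le h\left(\|\psi\|_{L^2(P)}+\|\psi\|_{L^2(P')}\right).
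\end{equation}
With $\psi=g-\E_Pg$, Lemma \ref{lem:bundle} yields $\Delta\le h(Cn^{\gamma/2}+\Delta)$. So $\Delta\le Cn^{\gamma/2}h$ if $h\le1/2$.

For $h>1/2$ we bound $\Delta$ directly. By Cauchy--Schwarz on each cone and Lemma \ref{lem:vmf}(a),
\[
\sum_x\sqrt{P(x)P'(x)}\ge\int\sqrt{f_\eta f_{\eta'}}\,d\sigma\ge\frac1{Z(\kb)}\ge e^{-\kb^2/(2n)}.
\]
Let $t=2\kb+5\sqrt n$. If $|M-M'|>2(1+4t)^\gamma$, then every bundle lies in the tail event of Lemma \ref{lem:bundle} for $P$ or for $P'$. The sum above would then be at most $2\sqrt{15}\,e^{-t^2/(8n)}<e^{-\kb^2/(2n)}$, a contradiction. Hence $\Delta\le C(\sqrt n+\kb)^\gamma$. Also $\Delta\le n^\gamma$. In both cases we obtain
\[
\Delta\le C\left(n^{\gamma/2}h+\min(\kb,n)^\gamma h^2\right).
\]

Since $\|x-x'\|_1^\gamma$ is a metric, Kantorovich duality gives a coupling of $P$ and $P'$ for which $\E\|x-x'\|_1^\gamma$ satisfies the same bound. The supports are finite, so the coupling can be chosen measurably in $(a,b)$. Now integrate over $(a,b)$, using $\E h^2=H(\eta,\eta')^2$ and $\E h\le H(\eta,\eta')$. The first inequality of the proposition holds because $\|x-x'\|^2\le\|x-x'\|_1$ on $[0,1]^n$.
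\end{proof}

\subsection{Key Lemmas for the Proof of Proposition \ref{prop:lr}}

Fix a center $\eta_0$ and write $y=y(u)\coloneqq\eta_0^\top u$. Let $\|\cdot\|_0$ be the norm of $L^2(P_{\eta_0})$. Let $\cE$ denote conditional expectation given the observation when $u\sim f_{\eta_0}$, that is, the average over the observed cone with weight $e^yd\sigma$. If $\|\eta-\eta_0\|\le1$, then
\begin{equation}\label{eq:ratio}
\varphi_\eta\coloneqq\frac{q_\eta}{q_{\eta_0}}=\zeta_\eta\,\cE\big[e^{(\eta-\eta_0)^\top u}\big],\qquad
\zeta_\eta\coloneqq\frac{Z(\|\eta_0\|)}{Z(\|\eta\|)}\in[1/e,e].
\end{equation}
As $e^{-2}\le\varphi_\eta\le e^2$, any two such parameters satisfy
\begin{equation}\label{eq:equiv}
\tfrac2e\,H(\eta,\eta')\le\|\varphi_\eta-\varphi_{\eta'}\|_0\le2e\,H(\eta,\eta').
\end{equation}
Let $\nabla_S$ be the gradient on the sphere, and let $\omega(u)\coloneqq\int_0^1t^{n-1}e^{-(1-t)y}dt$. For smooth $g,\chi$ on $\Sph$, define
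\[
Q(g,\chi)\coloneqq\cE\left[\nabla_Sg^\top\nabla_S\chi-(n-1+y)g\chi\right]+\frac{\cE g\;\cE\chi}{\cE\omega}.
\]
The next lemma is the inequality of \citet{Colesanti} and \citet{KM} for a ball and a log-linear weight supported on a cone. Because this weight is not smooth, we give the proof.

\begin{lemma}\label{lem:psd}
For every observation, the symmetric bilinear form $Q$ is positive semidefinite.
\end{lemma}
\begin{proof}
For small $|\varepsilon|$, consider the convex body $K_\varepsilon=\{\xi:\xi^\top u\le1+\varepsilon g(u)\text{ for all }u\in\Sph\}$. Its radial function is
\[
\varrho_\varepsilon(u)=\min_{\tau\perp u}\sqrt{1+\|\tau\|^2}\left(1+\varepsilon g\Big(\frac{u+\tau}{\|u+\tau\|}\Big)\right).
\]
Comparison with $\tau=0$ shows that a minimizer has $\|\tau\|=O(|\varepsilon|)$. For such $\tau$, the objective equals $1+\varepsilon g(u)+\varepsilon\nabla_Sg(u)^\top\tau+\|\tau\|^2/2+O(|\varepsilon|^3)$. Hence, uniformly in $u$,
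\[
\varrho_\varepsilon=1+\varepsilon g-\tfrac{\varepsilon^2}2\|\nabla_Sg\|^2+O(|\varepsilon|^3).
\]
Let $\nu$ have density $e^{\eta_0^\top\xi}$ on the observed cone and $0$ elsewhere. This density is log-concave. In polar coordinates, $\nu(K_\varepsilon)$ is a fixed positive multiple of
\[
\cE\int_0^{\varrho_\varepsilon}t^{n-1}e^{-(1-t)y}dt=\cE\omega+\varepsilon\,\cE g+\tfrac{\varepsilon^2}2\,\cE\left[(n-1+y)g^2-\|\nabla_Sg\|^2\right]+O(|\varepsilon|^3).
\]
Since $K_0\supset\frac12K_\varepsilon+\frac12K_{-\varepsilon}$, Lemma \ref{lem:prekopa} gives $\nu(K_0)^2\ge\nu(K_\varepsilon)\nu(K_{-\varepsilon})$. The terms of order $\varepsilon^2$ yield $Q(g,g)\ge0$.
\end{proof}

We use this positivity to show that the nonlinear part of $q_\eta-q_{\eta'}$ is small relative to the linear part, even in directions where the linear part almost vanishes.

\begin{lemma}\label{lem:semi}
There is an absolute constant $\rho\in(0,1]$ with the following property. Suppose $\|\eta_0\|\le(n-1)/2$, and define the linear map $w\mapsto F_w\coloneqq\cE[w^\top u-(\eta_0^\top w)\omega]$. If $\eta,\eta'$ are within distance $\rho$ of $\eta_0$ and $\|\eta\|=\|\eta'\|$, then
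\[
c\,\|F_{\eta-\eta'}\|_0\le H(\eta,\eta')\le C\,\|F_{\eta-\eta'}\|_0 .
\]
\end{lemma}
\begin{proof}
Put $w=\eta-\eta'$, $s(u)=w^\top u$, $F=F_w$ and $\ell=(n-1)/2$. Since $|y|\le\ell$ and $1-t\le-\log t$,
\begin{equation}\label{eq:weight}
t^\ell\le e^{-(1-t)y}\le t^{-\ell}\quad(0<t\le1),\qquad\omega\ge\frac1{2n},\qquad n-1+y\ge0 .
\end{equation}
We have $\nabla_Ss=w-su$ and $\mathrm{div}_S\nabla_Ss=-(n-1)s$. For smooth $\chi$, define
\[
\cA\chi\coloneqq-e^{-y}\,\mathrm{div}_S(\chi e^y\nabla_Ss)=\left[(n-1+y)s-\eta_0^\top w\right]\chi-\nabla_Ss^\top\nabla_S\chi .
\]
In this proof, $\E$ is taken under $\eta_0$. The divergence theorem on the sphere gives $\E\cA\chi=0$.

\emph{Step 1: two functions in the range of $\cA$.} For smooth $U$ on $\R^n$, let $\bar U(u)=\int_0^1t^{n-2}U(tu)dt$ and $\chi_U=e^{-y}\bar U$. Then
\begin{align}
e^y\cA\chi_U&=(n-1)s\bar U-\int_0^1t^{n-1}(w-su)^\top\nabla U(tu)\,dt\nonumber\\
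&=sU(u)-\int_0^1t^{n-1}w^\top\nabla U(tu)\,dt,\label{eq:range}
\end{align}
where the second line uses $\int_0^1t^{n-1}u^\top\nabla U(tu)dt=U(u)-(n-1)\bar U(u)$, an integration by parts in $t$. For $U_0(\xi)=e^{\eta_0^\top\xi}$, this gives
\[
\cE\cA\chi_{U_0}=F,\qquad\text{and hence}\qquad\E F=0 .
\]
Next let $\bar\eta=(\eta+\eta')/2$, which is orthogonal to $w$ because $\|\eta\|=\|\eta'\|$. Let $Y$ be the entire function with $Y(t^2)=\sinh(t/2)/(t/2)$, and set
\[
U_1(\xi)=e^{\bar\eta^\top\xi}\,Y\left(\|w\|^2(1-\|\xi\|^2)+(w^\top\xi)^2\right).
\]
Both factors are constant along the direction $w$, so $w^\top\nabla U_1=0$. On the sphere, $sU_1=2e^{\bar\eta^\top u}\sinh(s/2)=e^{\eta^\top u}-e^{\eta'^\top u}$. By \eqref{eq:range}, \eqref{eq:ratio} and $\zeta_\eta=\zeta_{\eta'}$,
\[
\cE\cA\chi_{U_1}=(\varphi_\eta-\varphi_{\eta'})/\zeta_\eta .
\]

\emph{Step 2: $F$ controls $\cE\cA\chi$ for every $\chi$.} The definitions of $Q$, $\cA$ and $F$ give
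\begin{equation}\label{eq:ibp}
\cE\cA\chi=F\,\frac{\cE\chi}{\cE\omega}-Q(s,\chi).
\end{equation}
Take $\chi=s$ and take expectations. Since $\cE s=F+(\eta_0^\top w)\cE\omega$ and $\E F=0$, we get
\[
\E Q(s,s)=\E\left[F^2/\cE\omega\right]\le2n\|F\|_0^2 .
\]
Write $\|\chi\|_{C^1}=\sup|\chi|+\sup\|\nabla_S\chi\|$. By \eqref{eq:weight}, $Q(\chi,\chi)\le2n\|\chi\|_{C^1}^2$. By Lemma \ref{lem:psd}, $Q(s,\chi)^2\le Q(s,s)Q(\chi,\chi)$. Substituting these bounds in \eqref{eq:ibp} yields
\begin{equation}\label{eq:op}
\|\cE\cA\chi\|_0\le4n\,\|\chi\|_{C^1}\|F\|_0 .
\end{equation}

\emph{Step 3: comparison.} Let $V=U_1/U_0-1$. Since $\|\bar\eta-\eta_0\|\le\rho$, $\|w\|\le2\rho$ and $Y(0)=1$, we have $|V|+\|\nabla V\|\le C\rho$ on the unit ball. Also
\[
(\chi_{U_1}-\chi_{U_0})(u)=\int_0^1t^{n-2}e^{-(1-t)y}V(tu)\,dt .
\]
Differentiating under the integral, and using \eqref{eq:weight} and $\|\nabla_Sy\|\le\ell$, gives
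\[
\|\chi_{U_1}-\chi_{U_0}\|_{C^1}\le C\rho\int_0^1t^{\ell-1}\big(1+\ell(1-t)\big)dt=C\rho\Big(\frac1\ell+\frac1{\ell+1}\Big)\le\frac{C\rho}n .
\]
By Step 1 and \eqref{eq:op}, $\|(\varphi_\eta-\varphi_{\eta'})/\zeta_\eta-F\|_0\le C\rho\|F\|_0$. Choose $\rho$ so that $C\rho\le1/2$, and apply \eqref{eq:equiv}.
\end{proof}

For large $\kb$ we use the following packing bound instead.

\begin{lemma}\label{lem:poly}
Let $\Gamma$ be a polynomial map of degree at most $k$ from $\R^l$ to a real Hilbert space, with $k\ge1$, and let $0<\delta\le R$. If $M$ points of its image have pairwise distances in $[\delta,R]$, then $M\le(CkR/\delta)^{2l}$.
\end{lemma}
\begin{proof}
The image spans a finite-dimensional space, in which we work. Translate one of the points to the origin, and lift each point $\xi$ to $(\xi,R)$. The lifted points have norm at most $\sqrt2R$, and any two span a parallelogram of area at least $\delta R$. The angle between them is thus at least $\delta/(2R)$. As in \citet{GW}, a uniformly random hyperplane through the origin separates them with probability at least $\delta/(2\pi R)$.

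Take $J=\lceil4\pi(R/\delta)\log M\rceil+l$ independent hyperplanes. By a union bound, with positive probability they separate all pairs and contain none of the points. Composing their linear forms with the lifted map gives $J$ polynomials of degree at most $k$ that realize $M$ distinct sign vectors. By Lemma \ref{lem:warren}, $x=M^{1/l}$ satisfies
\[
x\le4ek\big(4\pi(R/\delta)\log x+2\big)\le Ck(R/\delta)\sqrt x .
\]
Hence $x\le(CkR/\delta)^2$.
\end{proof}

\begin{lemma}[Local entropy]\label{lem:entropy}
Let $0<\delta\le R$. If $M$ points of $\cB$ have pairwise Hellinger distances in $[\delta,R]$, then
\[
\log M\le C\left(n\log(2+\kb)+n\log(R/\delta)+\log(2+1/\delta)\right).
\]
\end{lemma}
\begin{proof}
Suppose first that $\kb\le(n-1)/2$. Shrink each point radially until its norm is a multiple of $\delta/2$. By Lemma \ref{lem:vmf}(c), each point moves by at most $\delta/4$ in $H$, so the pairwise distances now lie in $[\delta/2,2R]$. Cover $\cB$ by $(1+2\kb/\rho)^n$ balls of radius $\rho$ centered in $\cB$. Group the points by ball and by norm; there are at most $1+2\kb/\delta$ norms. By Lemma \ref{lem:semi} and the volume bound for the seminorm $\|F_w\|_0$, each group has at most $(CR/\delta)^n$ points. Multiplying the three counts proves the claim.

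Now suppose that $\kb>(n-1)/2$. Cover $\cB$ by $(1+2\kb)^n$ unit balls, and consider the points in one of them, with center $\eta_0$. The map
\[
\Gamma(\zeta,\eta)=\zeta\sum_{j<k}\frac1{j!}\,\cE\left[((\eta-\eta_0)^\top u)^j\right]\in L^2(P_{\eta_0})
\]
is a polynomial of degree at most $k$ in $n+1$ variables. By \eqref{eq:ratio}, $\|\varphi_\eta-\Gamma(\zeta_\eta,\eta)\|_0\le e^2/k!$. This is at most $\delta/(2e)$ for some $1\le k\le C\log(2+1/\delta)$. By \eqref{eq:equiv}, the points $\Gamma(\zeta_\eta,\eta)$ then have pairwise distances in $[\delta/e,6R]$. Lemma \ref{lem:poly} gives
\[
\log M\le n\log(1+2\kb)+2(n+1)\log(CkR/\delta).
\]
The claim follows because $n\log k\le n\log n+k$ and $n<1+2\kb\le(2+\kb)^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lr}}

\begin{proof}
Write $q_*=q_{\theta^*}$, $H_\eta=H(\eta,\theta^*)$ and $d=n\log(2+\kb)+\log T\ge1$. As in \citet{vdG}, we work with
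\[
\bar q_\eta=\frac{q_\eta+q_*}2,\qquad g_\eta=\log\frac{\bar q_\eta}{q_*},\qquad
\mathbb G(\eta)=\sum_{t=1}^T\big(g_\eta(x_t^*,a_t,b_t)-\E g_\eta\big).
\]
The quantity $|\sqrt{\bar q_\eta}-\sqrt{q_*}|$ lies between $\frac14|\sqrt{q_\eta}-\sqrt{q_*}|$ and $|\sqrt{q_\eta}-\sqrt{q_*}|$. Therefore
\[
\E g_\eta\le2\,\E(e^{g_\eta/2}-1)=-\int(\sqrt{\bar q_\eta}-\sqrt{q_*})^2dP_0\le-H_\eta^2/16 .
\]
Concavity of the logarithm gives $\log(q_\eta/q_*)\le2g_\eta$, and so
\begin{equation}\label{eq:drift}
\log L(\eta)\le2\,\mathbb G(\eta)-TH_\eta^2/8 .
\end{equation}

Next we check the hypothesis of Lemma \ref{lem:conc}(b). Since $g=g_\eta\ge-\log2$, for $0\le\lambda\le1/2$ we have
\[
e^{\lambda g}-1-\lambda g\le4\lambda^2\big(e^{|g|/2}-1-|g|/2\big)\le2\lambda^2\big(e^{|g|/2}-1\big)^2\le4\lambda^2\big(e^{g/2}-1\big)^2 .
\]
So $g_\eta$ satisfies the hypothesis with $B=2$ and $V=4H_\eta^2$. For differences, Lemma \ref{lem:vmf}(c) and the mean value theorem give
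\[
|g_\eta-g_{\eta'}|\le2\|\eta-\eta'\|,\qquad|g_\eta-g_{\eta'}|\le2|\sqrt{q_\eta}-\sqrt{q_{\eta'}}|/\sqrt{q_*}.
\]
So $g_\eta-g_{\eta'}$ satisfies it with $B=2\|\eta-\eta'\|$ and $V=4H(\eta,\eta')^2$.

Fix $R\ge T^{-1/2}$ and let $\cB_R=\{\eta\in\cB:H_\eta\le R\}$. For each $k\ge0$, cover $\cB_R$ by Hellinger balls of radius $2^{-k-1}R$ using Lemma \ref{lem:entropy}, and by Euclidean balls of radius $2^{-k-1}$. Whenever two balls, one of each kind, meet inside $\cB_R$, pick a point there. This gives a set $\mathcal N_k\subset\cB_R$ with $\log|\mathcal N_k|\le C(k+1)d$. Every $\eta\in\cB_R$ has an approximation $\pi_k\eta\in\mathcal N_k$ with
\[
H(\eta,\pi_k\eta)\le2^{-k}R,\qquad\|\eta-\pi_k\eta\|\le2^{-k}.
\]
By continuity, $\mathbb G(\eta)=\mathbb G(\pi_0\eta)+\sum_{k\ge1}[\mathbb G(\pi_k\eta)-\mathbb G(\pi_{k-1}\eta)]$. The term of index $k\ge0$ ranges over at most $e^{C(k+1)d}$ random variables. Each satisfies Lemma \ref{lem:conc}(b) with $B=6\cdot2^{-k}$ and $V=B^2R^2$. For $y\ge0$, apply that lemma at level $(k+1)(Cd+y+1)$, take a union bound and sum over $k$. With probability at least $1-e^{-y}$,
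\begin{equation}\label{eq:chain}
\sup_{\eta\in\cB_R}\mathbb G(\eta)\le C\left(R\sqrt{T(d+y)}+d+y\right).
\end{equation}

Finally, let $D=d+\log(1/\epsilon)$. Use \eqref{eq:chain} with $R_j=2^j\sqrt{D/T}$ and $y_j=\log(1/\epsilon)+j+1$ for all $j\ge0$. With probability at least $1-\epsilon$, for every $j$,
\[
\sup_{\eta\in\cB_{R_j}}\mathbb G(\eta)\le C(j+2)2^jD\le4^jD/128+C'D ,
\]
where $C'$ is absolute. The least $j$ with $H_\eta\le R_j$ satisfies $4^jD\le4TH_\eta^2+D$. Thus $\mathbb G(\eta)\le TH_\eta^2/32+CD$ for all $\eta\in\cB$, and \eqref{eq:drift} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $r_1$ be the first of the three terms in the definition of $r$. We always have $H\le\sqrt2$, and Lemma \ref{lem:vmf}(c) gives $H\le\sqrt2\,\kb/\sqrt n$ on $\cB$. By Proposition \ref{prop:transport}, it therefore suffices to show
\[
\E\left[\Pi_{T,\beta}\big(H(\theta,\theta^*)>Cr_1\big)\right]\le\epsilon .
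\]
For $\beta=\infty$ this follows from Proposition \ref{prop:lr}, since a maximizer has $L\ge1$.

Let $\beta<\infty$ and $D=n\log(2+\kb)+\log(T/\epsilon)$. Write $\theta^*=(\mu^*,\kappa^*)$ and define
\[
A=\left\{(\mu,\kappa)\in\Theta:\ |\kappa-\kappa^*|\le\frac n{2\sqrt T},\ \|\mu-\mu^*\|\le\frac n{2\kb\sqrt T}\right\}.
\]
By the volume bound, a spherical cap of Euclidean radius $\delta$ has measure at least $(1+2/\delta)^{-n}$. The condition on $\kappa$ has prior probability at least $\min(1,n/(2\kb\sqrt T))$. Hence
\begin{equation}\label{eq:mass}
\log\frac1{\Pi(A)}\le(n+1)\log\Big(1+\frac{4\kb\sqrt T}n\Big)\le Cn\log(2+\kb)+Cn\log(1+T/n^2).
\end{equation}
On $A$ we have $\|\kappa\mu-\kappa^*\mu^*\|\le n/\sqrt T$, so Lemma \ref{lem:vmf}(c) gives $\E[L(\theta)^{-1}]\le e^n$. With probability at least $1-\epsilon/3$,
\[
\int_\Theta L^\beta d\Pi\ge\Pi(A)\left(\frac1{\Pi(A)}\int_AL^{-1}d\Pi\right)^{-\beta}\ge\Pi(A)\left(\frac{3e^n}\epsilon\right)^{-\beta},
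\]
where the first step is Jensen's inequality and the second is Markov's inequality. Combine this with Proposition \ref{prop:lr} at level $\epsilon/3$. With probability at least $1-2\epsilon/3$,
\[
\Pi_{T,\beta}\big(H(\theta,\theta^*)>s\big)\le\frac1{\Pi(A)}\exp\left(\beta\left(CD-Ts^2/16\right)\right).
\]
By \eqref{eq:mass} and $\beta\ge1$, the right-hand side is at most $\epsilon/3$ when $s$ is a large enough absolute multiple of $r_1$. Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:demand}}

\begin{proof}
Under the coupling of Proposition \ref{prop:transport} with $p=2$, Jensen's inequality bounds the integral by $\E\|x-x'\|_1$. By Theorem \ref{thm:upper}, $H(\theta_T,\theta^*)\le Cr$ with probability at least $1-\epsilon$.
\end{proof}

\section{Proof of Section \ref{sec:lower}}

\subsection{Proof of Theorem \ref{thm:lower}}

We construct parameters that are close in KL divergence, separate them in $\W_p$ with a truncated linear statistic, and then reduce estimation to testing.

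\begin{proof}
Let $m=n-1$, $v=v(\kappa)$, $h=r_*(\kappa)/12$ and $\delta=h/\sqrt{mv}$. By Lemma \ref{lem:vmf}(b),
\[
\kappa^2v\ge\frac{\kappa^2}{n+\kappa}\ge\frac12\min\Big(\frac{\kappa^2}n,1\Big)\ge h^2 ,
\]
so $m\delta^2\le\kappa^2$. For $\tau\in\{-1,1\}^m$, let $\eta_\tau=(\delta\tau,\sqrt{\kappa^2-m\delta^2})$, which has norm $\kappa$. Write $P_\tau$ and $\E_\tau$ for the corresponding law and expectation. By data processing and Lemma \ref{lem:vmf}(b),
\begin{equation}\label{eq:kl}
H(\eta_\tau,\eta_{\tau'})^2\le D_{KL}(P_\tau,P_{\tau'})\le v\,(\eta_\tau-\eta_{\tau'})^\top\eta_\tau\le2h^2 .
\end{equation}

\emph{Step 1: the bias of one coordinate.} In this design, $2x_i^*-1=\mathrm{sign}(u_i)$. The law of $(|u_1|,\dots,|u_n|)$ does not depend on $\tau$ and is exchangeable in the first $m$ coordinates. Given these absolute values, the signs are independent, and the $i$-th has mean $\tau_i\tanh(\delta|u_i|)$ for $i\le m$. By Lemma \ref{lem:vmf}(a),
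\[
\log\E_\tau e^{\pm u_1/\sqrt v}=\Psi\big(\|\eta_\tau\pm e_1/\sqrt v\|\big)-\Psi(\kappa)\le\delta\sqrt v+\tfrac12\le\tfrac32 ,
\]
where $e_1$ is the first coordinate vector. Thus $\E u_1^4\le Cv^2$. Put $\Delta=\E\tanh(\delta|u_1|)$. Then
\[
(\delta v)^2=\big(\E[|u_1|\tanh(\delta|u_1|)]\big)^2\le\Delta\,\E[u_1^2\tanh(\delta|u_1|)]\le C\Delta\,\delta v^{3/2},
\]
where the equality uses $\E_\tau u_1=\tau_1\delta v$, the next step is Cauchy--Schwarz, and the last uses $\tanh t\le t$. Hence $\Delta\ge c\,\delta\sqrt v=c\,h/\sqrt m$.

\emph{Step 2: separation.} Suppose $\tau$ and $\tau'$ differ exactly on a set $I$ with $|I|\ge m/4$. Let $S(x)=\sum_{i\in I}\tau_i(2x_i-1)$. Then
\[
\E_\tau S-\E_{\tau'}S=2|I|\Delta\ge c\sqrt m\,h .
\]
Under either law, the conditional mean of $S$ given the absolute values is bounded by $\delta\sum_{i\le m}|u_i|$, whose $L^4$ norm is at most $Cm\delta\sqrt v\le C\sqrt m$. The rest of $S$ is a sum of at most $m$ conditionally independent, centered, bounded terms. Hence $\E S^4\le Cm^2$ under both laws.

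Let $\psi$ be $S$ truncated to $[-K\sqrt m,K\sqrt m]$, where $K\ge1$. Then $|S-\psi|\le S^2/(K\sqrt m)$, so $S-\psi$ has $L^2$ norm at most $C\sqrt m/K$ under both laws. By \eqref{eq:cs} and \eqref{eq:kl}, its two expectations differ by at most $C\sqrt m\,h/K$. For a large enough absolute constant $K$, we conclude that
\[
\E_\tau\psi-\E_{\tau'}\psi\ge c\sqrt m\,h .
\]
On the other hand, for $x,x'\in\{0,1\}^n$,
\[
|\psi(x)-\psi(x')|\le2\min\big(\|x-x'\|^2,K\sqrt m\big)\le2(K\sqrt m)^{1-p/2}\|x-x'\|^p .
\]
Integrating against any coupling gives
\begin{equation}\label{eq:sep}
\W_p(P_\tau,P_{\tau'})^p\ge c\,n^{p/4}h .
\end{equation}

\emph{Step 3: testing.} Take a family of sign vectors that pairwise differ in at least $m/4$ coordinates, and consider the test that selects the $P_\tau$ nearest to $\hat P$. By \eqref{eq:sep} and the triangle inequality, whenever this test errs under $P_\tau$ we have $\W_p(\hat P,P_\tau)^p\ge c\,n^{p/4}h$. It remains to choose the family so that every test errs with probability at least $\epsilon$ under some member. By \eqref{eq:kl}, the laws of the dataset have pairwise KL divergences at most $2Th^2\le(n+\log(1/\epsilon))/72$.

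If $n\le20\log(1/\epsilon)$, this is at most $\frac13\log(1/\epsilon)$. For a family $\{\tau,-\tau\}$, Lemma \ref{lem:test} gives an error probability of at least $\epsilon^{1/3}/4\ge\epsilon$. Otherwise $n>20\log8$, so $m\ge41$ and the divergences are at most $m/64$. For the family of at least $e^{m/8}$ points in Lemma \ref{lem:test}, the error probability is at least $1-1/8-8\log2/m\ge1/2\ge\epsilon$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:minimax}}

\begin{proof}
The lower bound is Theorem \ref{thm:lower} with $\kappa=\kb$. For the upper bound, apply Theorem \ref{thm:upper} at level $\epsilon/2$. We have $\log(2T/\epsilon)\le3\log(1/\epsilon)$ and $\beta^{-1}\log(1+T/n^2)\le1$, so $r\le C\sqrt{\log(2+K)}\,r_*(\kb)$. Since $r\le1$, the second term of \eqref{eq:main} is at most $\max(1,K)$ times the first. Taking $p$-th roots gives the claim.
\end{proof}

\end{document}
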